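# THE CENTRAL LIMIT THEOREM FOR EMPIRICAL PROCESSES UNDER LOCAL CONDITIONS: RADON LIMITS WITHOUT BRACKETS, AND THE EXACT MAJORIZING MEASURE CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A central limit theorem with Radon limit is proved for randomized empirical processes of row-wise independent triangular arrays. Besides two necessary conditions, it assumes a majorizing measure condition and a local condition on the increments, which involves no brackets and has to hold only with probability 1/2. The theorem strictly contains the main theorem of Andersen, Giné and Zinn (1988). On every compact metric space, and for all tail profiles bounded in $l^2$, the majorizing measure condition is necessary if all arrays satisfying the other hypotheses are to converge. The same holds for i.i.d. variables, $p$-stable limits, $1\le p<2$, and any regularly varying norming. For $1<p<2$, the classical condition suffices for the norming $n^{1/p}\ell(n)$ on all compact metric spaces exactly when the slowly varying function $\ell$ is almost increasing.

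## 1. Introduction.

Andersen, Giné and Zinn (1988), cited below as AGZ, extended the bracketing CLT of Ossiander (1987) and Andersen, Giné, Ossiander and Zinn (1988) to infinitely divisible limits without Gaussian part. Their work also generalized the CLT of Marcus and Pisier (1984) for Lipschitz processes. Their main result, Theorem 4.2, combines a majorizing measure with the bracketing condition

$$\sum_j {\Pr}^*\Big\{\sup_{g\in B(f,r)}|f-g|(X_{nj})>\sigma r b_nh_l\Big\}\le l/3,$$

where the profile $\{h_l\}$ satisfies several regularity assumptions. Arcones (1998) studied general triangular arrays under bracketing, and Arcones (1999) treated manageable classes. The most general bracketing bound we know is that of Talagrand (2021, Chapter 12), which needs no regularity of the tails. Bednorz and Martynek (2022) and Talagrand (2021, Chapter 11) characterize expected suprema through a decomposition of the class, but that description leaves the supremum of a positive process to be estimated.

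A bracketing condition counts the observations at which *some* function of a ball is far from the center. We show that it is enough to count the observations at which *one and the same* function is far from it. Thus the condition above may be replaced by the requirement that, for each ball, with probability 1/2,

$$\sup_{g\in B(f,r)}\#\{j:|f-g|(X_{nj})>\sigma r b_nh_l\}<l\qquad\text{for all } l\ge L.$$

The profile may be arbitrary and may depend on $n$, and the limit may have a Gaussian part. Under bracketing, these last extensions are within reach of the methods of Arcones and Talagrand. The contributions of this paper are the removal of the brackets and the converse theorems.

§2 records the necessary conditions. §3 contains the maximal inequality on which the sufficiency results rest. For finite classes it is shown to be sharp up to a factor of order $\ln n$. Its proof replaces the adaptive truncation of Bass (1985) and Ossiander by the "control by several points" of Talagrand (1995). The idea of treating the largest coordinates of each increment separately also appears in Mendelson (2016).

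§4 gives the main theorem and deduces the theorem of AGZ from it. In §5 we show that, on a compact metric space and for profiles bounded in $l^2$, our majorizing measure condition is exactly the one under which the local condition implies the CLT. This is a statement about all arrays over a given space, and it does not characterize individual arrays.

§6 does the same for i.i.d. variables and stable limits. AGZ imposed a submultiplicativity condition on the norming and remarked that their method did not seem to cover all normings. We find the exact condition for each regularly varying norming of index $1/p$, $1\le p<2$. §7 contains two examples. One of them satisfies our hypotheses but neither the bracketing condition of AGZ nor that of Talagrand.

Throughout, $\mathcal F$ is a class of measurable functions on $(S,\mathcal S)$ with finite envelope. The variables $X_{n1},\dots,X_{nn}$ are the coordinates of $(S^n,\bigotimes_jP_{nj})$, the Rademacher variables $\varepsilon_j$ are the coordinates of a further factor, and $b_n>0$. We put

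$$x_n(f)=(f(X_{nj})/b_n)_{j\le n}\in\mathbf R^n,\qquad Z_n(f)=\langle\varepsilon,x_n(f)\rangle .$$

We say that *the CLT holds* if $Z_n$ converges in law in $l^\infty(\mathcal F)$, in the sense of Hoffmann-Jørgensen, to a Radon measure. Balls $B(f,r)$ are closed, and $C$ denotes constants that may change from line to line.

A *gauge* is a nondecreasing function $\psi:[1,\infty)\to[0,\infty)$ such that $\psi(l)/\sqrt l$ is nonincreasing. Gauges are subadditive. For $x\in\mathbf R^n$ and real $l\ge1$ let

$$K(x,l)=\inf\{\|y\|_1+\sqrt l\,\|z\|_2: x=y+z\}.$$

As a function of $x$, this is a permutation invariant norm, nondecreasing in each $|x_j|$. As a function of $l$ it is a gauge, equal to $\|x\|_2$ at $l=1$ and to $\|x\|_1$ for $n\le l\le\infty$. We use

$$\|x1_J\|_1\le K(x,l)\quad\text{if }\#J\le l,\tag{1.1}$$

$$\Pr\{|\langle\varepsilon,x\rangle|>2K(x,l)\}\le2e^{-2l},\tag{1.2}$$

$$\Pr\{\langle\varepsilon,x\rangle\ge K(x,l)/C_1\}\ge e^{-C_1l}.\tag{1.3}$$

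The first two follow from the Cauchy–Schwarz and Hoeffding inequalities. The third, with a universal constant $C_1$, is due to Montgomery-Smith (1990). Finally, for independent events $A_j$ and integers $l\ge1$ (Giné and Zinn (1984)),

$$\Pr\Big\{\sum_j1_{A_j}\ge l\Big\}\le\Big(e\sum_j\Pr(A_j)/l\Big)^l.\tag{1.4}$$

## 2. Necessary conditions for the CLT in $l^\infty(\mathcal F)$.

For a finite partition $\mathcal P$ of $\mathcal F$, let $\|z\|_{\mathcal P}$ be the supremum of $|z(f)-z(g)|$ over all $f,g$ lying in a common cell. Consider the following conditions.

**(F)** The finite dimensional distributions of $Z_n$ converge.

**(T)** For every $\eta>0$ there is a finite partition $\mathcal P$ such that

$$\limsup_n{\Pr}^*\{\max_j\|\delta_{X_{nj}}/b_n\|_{\mathcal P}>\eta\}\le\eta.$$

By van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.6), the CLT holds if and only if (F) holds and, for every $\eta>0$, some finite partition satisfies

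$$\limsup_n{\Pr}^*\{\|Z_n\|_{\mathcal P}>\eta\}\le\eta.\tag{2.1}$$

**2.1. PROPOSITION.** *Condition (T) follows from the CLT. It also follows from the eventual tightness hypothesis (i) of AGZ, Theorem 4.2.*

PROOF. Suppose $\|\delta_{X_{nj}}/b_n\|_{\mathcal P}>\eta$. Of two sign patterns that differ only at $j$, at least one gives $\|Z_n\|_{\mathcal P}>\eta$. So the outer probability in (T) is at most twice the one in (2.1).

Hypothesis (i) provides a compact convex symmetric set in $l^\infty(\mathcal F)$ whose open $\eta/3$-neighborhood $G$ satisfies

$$\limsup_n\sum_j{\Pr}^*\{\delta_{X_{nj}}/b_n\notin G,\ \|\delta_{X_{nj}}/b_n\|_{\mathcal F}>\eta/2\}<\eta .$$

Choose $\mathcal P$ with $\|\cdot\|_{\mathcal P}\le\eta/3$ on the compact set. Then $\|\cdot\|_{\mathcal P}\le\eta$ both on $G$ and on the ball of radius $\eta/2$, which gives (T). $\square$

## 3. A maximal inequality from local bounds in probability.

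In this section $n$ is fixed, and we write $x$ and $Z$ for $x_n$ and $Z_n$. For a gauge $\psi$ and $m\ge1$, let $V(\psi,m)$ be the set of $y\in\mathbf R^n$ for which there is a set $J$ of at most $m$ indices with

$$K(y1_{J^c},l)\le\psi(l)\qquad\text{for all }l\ge m.$$

This set increases with $m$, and is preserved when coordinates are replaced by zero.

A *node* $v$ consists of a set $A_v\subset\mathcal F$, a center $c_v\in\mathcal F$, a gauge $\psi_v$ and a number $m_v\ge1$ such that

$${\Pr}_*\{x(g)-x(c_v)\in V(\psi_v,m_v)\text{ for all }g\in A_v\}\ge1/2.\tag{3.1}$$

The discarded set $J$ may depend on $g$ and on the sample.

**3.1. LEMMA.** *For every node $v$ and every $t\ge0$,*

$${\Pr}_*\{x(g)-x(c_v)\in V(2\psi_v,2m_v+t)\text{ for all }g\in A_v\}\ge1-4\cdot2^{-t}.$$

PROOF. We use control by two points (Talagrand (1995, §3.1)), and repeat its proof in a form that needs no assumption on $(S,\mathcal S)$. Write $P$ for the product measures involved. Let $G,G'\subset S^n$ be measurable sets of positive probability. For $I\subset\{1,\dots,n\}$, let $G_I$ be the set of points that fall in $G$ with positive probability when their coordinates outside $I$ are resampled. It is measurable by Fubini's theorem. Put

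$$d(G,G';s)=\min\{n-\#(I\cup I'): s\in G_I\cap G'_{I'}\}.$$

We claim that

$$\int2^{d(G,G';s)}\,dP(s)\le\frac1{P(G)P(G')}.\tag{3.2}$$

This is trivial for $n=0$. For the induction step write $s=(s',\omega)\in S^{n-1}\times S$. Let $G(\omega)$ be the section of $G$ at $\omega$, and let $\bar G$ be the set of $s'$ at which the section of $G$ has positive probability. By Fubini's theorem, $P(G(\omega))\le P(\bar G)$ for almost all $\omega$, and

$$d(G,G';s)\le\min\{1+d(\bar G,\bar G';s'),\ d(G(\omega),\bar G';s'),\ d(\bar G,G'(\omega);s')\},$$

where terms involving a null set are omitted. Let

$$a(\omega)=\max\{1/2,\ P(G(\omega))/P(\bar G),\ P(G'(\omega))/P(\bar G')\}.$$

By the induction hypothesis, the integral in (3.2) is at most $E(1/a)/(P(\bar G)P(\bar G'))$. Since $1/2\le a\le1$ almost surely,

$$E(1/a)\le3-2Ea\le(Ea)^{-2}\le\frac{P(\bar G)P(\bar G')}{P(G)P(G')}.$$

This proves (3.2).

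Now let $G=G'$ be a measurable subset of the event in (3.1) with $P(G)\ge1/2$. Outside a set of probability $4\cdot2^{-t}$ we have $d(G,G;s)\le t$. The indices then split into a set on which $s$ agrees with a point of $G$, a set on which it agrees with a second point of $G$, and at most $t$ others. Hence each $x(g)-x(c_v)$, $g\in A_v$, is the sum of two elements of $V(\psi_v,m_v)$ and a vector with at most $t$ nonzero coordinates. $\square$

**3.2. THEOREM.** *Let $\mathcal N$ be a countable family of nodes with $\sum_{v\in\mathcal N}e^{-m_v}\le1$. Suppose that each $f\in\mathcal F$ is assigned nodes $v_k(f)\in\mathcal N$, $k\ge0$, such that both $f$ and $c_{v_{k+1}(f)}$ belong to $A_{v_k(f)}$. Put*

$$M_k(f)=\sum_{i\le k}m_{v_i(f)},\qquad\beta(f)=\sum_{k\ge0}\psi_{v_k(f)}(M_{k+1}(f)).$$

*Then, for $u\ge1$, the following holds with inner probability at least $1-6e^{-u}$: whenever $v_0(f)=v_0(g)=v$,*

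$$|Z(f)-Z(g)|\le24\,u\,m_v\|x(f)-x(g)\|_\infty+40\sqrt u\,(\beta(f)+\beta(g)).\tag{3.3}$$

PROOF. For $v\in\mathcal N$ and $g\in A_v$, let $J(v,g)$ consist of the indices of the $\lfloor6um_v\rfloor\wedge n$ largest entries of $|x(g)-x(c_v)|$, ties being broken by the order of the indices. Put

$$y(v,g)=(x(g)-x(c_v))1_{J(v,g)^c}.$$

Apply Lemma 3.1 with $t=2(m_v+u)$ and sum over $v$. Outside a set of probability $4e^{-u}$,

$$K(y(v,g),l)\le2\psi_v(l)\qquad(v\in\mathcal N,\ g\in A_v,\ l\ge6um_v).\tag{3.4}$$

Next apply (1.2) conditionally on the sample and sum over pairs of nodes. Outside a set of probability $2e^{-u}$,

$$|\langle\varepsilon,y(v,c_w)\rangle|\le2K(y(v,c_w),m_v+m_w+u)\qquad(v,w\in\mathcal N,\ c_w\in A_v).\tag{3.5}$$

We show that (3.4) and (3.5) imply (3.3).

Fix $f,g$ with $v_0(f)=v_0(g)=v$. Write $v_k=v_k(f)$, and let $c_k$ and $\psi_k$ be the center and gauge of $v_k$. Define

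$$U_0=J(v,f)\cup J(v,c_{v_1(f)})\cup J(v,g)\cup J(v,c_{v_1(g)}),$$

$$U_k=U_{k-1}\cup J(v_k,f)\cup J(v_k,c_{k+1}),\qquad k\ge1.$$

Then $\#U_0\le24um_v$ and $\#U_{k+1}\le l_k:=24uM_{k+1}(f)$. Let $R_k=(x(f)-x(c_k))1_{U_k^c}$. We have

$$\begin{aligned}R_k-R_{k+1}&=(x(f)-x(c_k))1_{U_{k+1}\setminus U_k}+(x(c_{k+1})-x(c_k))1_{U_{k+1}^c}\\&=y(v_k,f)1_{U_{k+1}\setminus U_k}+y(v_k,c_{k+1})-y(v_k,c_{k+1})1_{U_{k+1}}.\end{aligned}$$

By (1.1) and (3.4), the first and third vectors on the last line have $l^1$ norm at most $2\psi_k(l_k)$. By (3.5) and (3.4), the scalar product of the second with $\varepsilon$ is at most $4\psi_k(l_k)$ in absolute value. Hence

$$|\langle\varepsilon,R_k-R_{k+1}\rangle|\le8\psi_k(l_k).$$

For large $k$ we have $l_k\ge n$, and then $\|R_k\|_1\le\|y(v_k,f)\|_1\le2\psi_k(l_k)$. Summation gives

$$|\langle\varepsilon,(x(f)-x(c_v))1_{U_0^c}\rangle|\le8\sum_k\psi_k(l_k)\le8\sqrt{24u}\,\beta(f)\le40\sqrt u\,\beta(f).$$

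The same holds for $g$, with the same set $U_0$. The coordinates in $U_0$ contribute at most $24um_v\|x(f)-x(g)\|_\infty$ to $|Z(f)-Z(g)|$. $\square$

The next corollary, which is not needed for the limit theorems, shows how little is lost in Theorem 3.2. Let $\mathcal F$ be finite. Let $s_m(y)$ be the Euclidean norm of $y$ after its $m$ entries of largest absolute value are removed. For $A\subset\mathcal F$, let $D_k(A)$ be the smallest median of

$$2^{k/2}\max_{f,g\in A}s_{2^k}(x(f)-x(g)).$$

Nested partitions $\mathcal A_k$ are *admissible* if $\mathcal A_0=\{\mathcal F\}$ and $\#\mathcal A_k\le2^{2^k}$. We write $A_k(f)$ for the cell of $f$, and put

$$W=\max_{f,g}|Z(f)-Z(g)|,\qquad W'=\max_{f,g}\|x(f)-x(g)\|_\infty.$$

**3.3. COROLLARY.** *There is a universal constant $C$ such that, for finite $\mathcal F$:*

*(a) every admissible sequence satisfies $EW\le C\big(EW'+\max_f\sum_kD_k(A_k(f))\big)$;*

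*(b) some admissible sequence satisfies $EW'+\max_f\sup_kD_k(A_k(f))\le C\,EW$.*

Since $D_k=0$ for $2^k\ge n$, the best bound in (a) is at most $C(1+\ln n)EW$.

PROOF. (a) Take one node for each $A\in\mathcal A_k$, with a center in $A$, $m=2^{k+1}$ and $\psi(l)=(l/2^k)^{1/2}D_k(A)$. Then $\sum_ve^{-m_v}<1$ and $\beta(f)\le\sqrt8\sum_kD_k(A_k(f))$. Theorem 3.2 with $u=6$, together with Markov's inequality for $W'$, gives $\Pr\{W>t_0\}\le1/24$ for a number $t_0$ of the required size. Hoffmann-Jørgensen's inequality (Ledoux and Talagrand (1991, Proposition 6.8)) then gives $EW\le6EW'+6t_0$.

(b) We may assume $0<w:=EW<\infty$. As in Proposition 2.1, $EW'\le2w$. We use the minoration of Talagrand (1993), which also follows from Bednorz and Latała (2014) and Sudakov's inequality. It states that if $E\sup_{y\in U}\langle\varepsilon,y\rangle\le a$ and $l\ge1$, then $U$ is covered by at most $e^l$ translates of $Ca(B_1+l^{-1/2}B_2)$. Here $B_1$ and $B_2$ are the unit balls of $l^1$ and $l^2$.

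Fix $l\ge1$ and let $q(y)=\sum_j\min(1,l^2y_j^2/w^2)$. Since $q^{1/2}$ is subadditive, $(Eq(x(f)-x(g)))^{1/2}$ is a pseudodistance. With probability at least 1/2 we have $E_\varepsilon W\le2w$. In that case, among any $\lfloor e^l\rfloor+1$ functions, two satisfy $q(x(f)-x(g))\le C_2l$, with $C_2$ universal.

Let $\lambda=\max(40,2C_2)$, and suppose that $\lfloor e^l\rfloor+1$ functions satisfy $Eq(x(f)-x(g))>\lambda l$ for all distinct pairs. By the Chernoff bound $\Pr\{q\le Eq/2\}\le e^{-Eq/8}$, all these pairs have $q>C_2l$ with probability greater than 1/2. This is a contradiction. So there is a partition $\mathcal B_l$ into at most $e^l$ cells, on each of which $Eq(x(f)-x(g))\le4\lambda l$.

Each term of $q$ is $2l/w$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle give, for $A\in\mathcal B_l$,

$$E\max_{f,g\in A}q(x(f)-x(g))\le4\lambda l+4l=:\kappa l/2.$$

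Thus the maximum is at most $\kappa l$ with probability at least 1/2. If $q(y)\le\kappa l=2^k$, then $s_{2^k}(y)\le2^{k/2}w/l$. Hence $D_k(A)\le\kappa w$ when $l=2^k/\kappa\ge1$.

Let $\mathcal A_k$ be the common refinement of the $\mathcal B_{2^i/\kappa}$ with $\kappa\le2^i\le2^k$. This sequence is admissible. For $2^k<\kappa$, Khintchine's inequality $\max_{f,g}\|x(f)-x(g)\|_2\le CE_\varepsilon W$ gives $D_k(\mathcal F)\le Cw$. $\square$

**3.4. REMARK.** Let $\Delta_A=\sup_{f,g\in A}|f-g|$. For independent summands, the main term of Talagrand's bracketing bound is $\sup_f\sum_k2^kt_k(A_k(f))$, where the numbers $t_k(A)$ satisfy

$$\sum_jE\min\{1,\Delta_A^2(X_{nj})/(b_nt_k(A))^2\}\le2^k.\tag{3.6}$$

By Markov's inequality, (3.6) implies $D_{k+1}(A)\le2^{k+1}t_k(A)$. So our terms are dominated by the bracketing terms, up to a shift of the index.

## 4. The central limit theorem for triangular arrays.

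We can now prove the main theorem.

**4.1. THEOREM.** *Let $\rho$ be a pseudodistance on $\mathcal F$. For each large $n$, let $\varphi_n$ be a gauge, $\mu_n$ a Borel probability measure on $(\mathcal F,\rho)$, and $m_n(f,r)$ a function that is nonincreasing in $r>0$. Assume:*

*(i) $m_n(f,r)\ge1+\ln1/\mu_n(B(f,r))$, and $\sup_{n,f}m_n(f,r)<\infty$ for each $r>0$.*

*(ii) $\lim_{\delta\to0}\limsup_nI_n(\delta)=0$, where*

$$I_n(\delta)=\sup_{f\in\mathcal F}\int_0^\delta\varphi_n(m_n(f,r))\,dr.$$

*(iii) For all large $n$, all $f\in\mathcal F$ and all $r>0$,*

$${\Pr}_*\{x_n(g)-x_n(f)\in V(r\varphi_n,m_n(f,r))\text{ for all }g\in B(f,r)\}\ge1/2.$$

*Then the CLT holds if and only if (F) and (T) hold.*

PROOF. Necessity was shown in §2. For sufficiency we verify (2.1). Fix $\delta>0$ and let $r_k=2^{-k}\delta$. If the points of a set are at mutual distances greater than $2r_k$, the balls of radius $r_k$ around them are disjoint. By (i), such a set is finite.

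Let $T_0$ be a maximal set of this kind for $k=0$, and choose $\pi_0f\in T_0$ within distance $2\delta$ of $f$. Neither depends on $n$.

For $k\ge1$ we build $T_k$ one point at a time. Among the points at distance greater than $2r_k$ from those already chosen, we choose one that minimizes the integer $\lceil m_n(\cdot,r_k)\rceil$. Let $\pi_kf$ be the first chosen point within distance $2r_k$ of $f$. Since $f$ was still eligible when $\pi_kf$ was chosen,

$$m_n(\pi_kf,r_k)\le2m_n(f,r_k),\qquad k\ge1.\tag{4.1}$$

To $c\in T_k$ attach the node with center $c$ and

$$A=B(c,4r_k),\qquad\psi=4r_k\varphi_n,\qquad m=m_n(c,r_k)+k.$$

It satisfies (3.1) by (iii). By (i) and the disjointness of the balls, $\sum_ve^{-m_v}\le\sum_ke^{-k-1}<1$. Let $v_k(f)$ be the node of level $k$ attached to $\pi_kf$. Since $\rho(\pi_kf,\pi_{k+1}f)\le3r_k$, Theorem 3.2 applies.

By subadditivity,

$$\beta(f)\le4\sum_kr_k\sum_{i\le k+1}\varphi_n(m_{v_i(f)})\le16\sum_ir_i\varphi_n(m_{v_i(f)}).$$

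In the last sum, the term $i=0$ is at most $I_n(\delta)$. By (4.1), the other terms add up to at most

$$2\sum_{i\ge1}r_i\varphi_n(m_n(f,r_i))+\varphi_n(1)\sum_{i\ge1}ir_i\le6I_n(\delta).$$

Hence $\beta(f)\le112I_n(\delta)$.

Put $m(\delta)=\sup_{n,f}m_n(f,\delta)$. If $\mathcal P$ refines the partition into fibers of $\pi_0$, then with inner probability at least $1-6e^{-u}$,

$$\|Z_n\|_{\mathcal P}\le24\,u\,m(\delta)\max_j\|\delta_{X_{nj}}/b_n\|_{\mathcal P}+C\sqrt u\,I_n(\delta).$$

Given $\eta$, choose $u\ge1$ with $6e^{-u}\le\eta/2$. Next choose $\delta$ with $C\sqrt u\limsup_nI_n(\delta)<\eta/2$. Finally apply (T) with $\eta/(48um(\delta))$ in place of $\eta$, and refine the resulting partition by the fibers of $\pi_0$. This gives (2.1). $\square$

We now specialize to the form described in the introduction. A *profile* is a vector $h_n=(h_{n1}\ge\dots\ge h_{nn}\ge0)$. Given $\rho$ and profiles $h_n$, consider the following conditions.

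**(M)** There are Borel probability measures $\mu_n$ such that

$$\lim_{\delta\to0}\limsup_n\sup_f\int_0^\delta K\Big(h_n,\,1+\ln\frac1{\mu_n(B(f,r))}\Big)dr=0.$$

**(L)** There are $\sigma>0$ and an integer $L\ge1$ such that, for all large $n$, all $f$ and all $r>0$,

$${\Pr}_*\Big\{\sup_{g\in B(f,r)}\#\{j:|f-g|(X_{nj})>\sigma rb_nh_{nl}\}<l\ \text{ for }L\le l\le n\Big\}\ge\frac12 .$$

**(B)** There are $\sigma>0$ and an integer $L\ge1$ such that, for all large $n$, all $f$ and all $r>0$,

$$\sum_jP_{nj}^*\Big\{\sup_{g\in B(f,r)}|f-g|>\sigma rb_nh_{nl}\Big\}\le l/3\qquad(L\le l\le n).$$

The bracketing condition (B) implies (L), with $L\vee32$ in place of $L$. To see this, apply (1.4) to measurable covers of the sets in (B), and note that $\sum_{l\ge32}(e/3)^l<1/2$.

**4.2. COROLLARY.** *If $(\mathcal F,\rho)$ is totally bounded and (M) and (L) hold, then the CLT holds if and only if (F) and (T) hold.*

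PROOF. Let $\mu$ be a probability measure charging every point of a finite $1/i$-net, for each $i$. Put $\mu_n'=(\mu_n+\mu)/2$ and

$$m_n(f,r)=L+\ln1/\mu_n'(B(f,r)),\qquad\varphi_n=\sigma K(h_n,\cdot).$$

Hypothesis (i) of Theorem 4.1 holds for $\mu_n'$. Hypothesis (ii) follows from (M), because $m_n(f,r)\le(L+1)(1+\ln1/\mu_n(B(f,r)))$. On the event in (L), the $l$th largest entry of $|x_n(g)-x_n(f)|$ is at most $\sigma rh_{nl}$ for $l\ge L$. After the $L-1$ largest entries are removed, this vector is dominated by a rearrangement of $\sigma rh_n$. This gives (iii). $\square$

**4.3. REMARK.** *Corollary 4.2 contains Theorem 4.2 of AGZ.* That theorem uses a single sequence $h_l\downarrow0$, so we take $h_{nl}=h_l$. Its hypotheses (i), (iib) and (iii) give (T), (B) and (F). With $H_l=\sum_{i\le l}h_i$, its function $\varphi\uparrow\infty$ satisfies, for large $l$,

$$h_l\varphi^{-1}(H_l)\le H_l,\qquad\sum_{i\ge l}h_i^2\le Ch_lH_l.$$

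Suppose that all $h_l$ are positive, so that $H_l/h_l\uparrow\infty$. If $l$ is large and $H_l/h_l\le t<H_{l+1}/h_{l+1}$, then

$$K((h_i)_{i\le n},t)\le H_l+\Big(t\sum_{i>l}h_i^2\Big)^{1/2}\le H_l+CH_{l+1}\le CH_l\le C\varphi(t).$$

Therefore

$$K((h_i)_{i\le n},1+t)\le C(1+\varphi(t))\qquad\text{for all }n\text{ and all }t\ge0.\tag{4.2}$$

This is trivially true as well if $h_l$ is eventually zero. By (4.2), their majorizing measure hypothesis (iia) implies (M). It also gives $\inf_f\mu(B(f,r))>0$, and hence total boundedness. A Radon limit is determined by its marginals, so their description of the limit is unchanged.

## 5. Necessity of the majorizing measure condition.

In this section and the next, classes $\mathcal F=\{f_t:t\in T\}$ are indexed by a compact metric space $(T,\rho)$. For a finite metric space $F$ of diameter $D$ and a profile $h$, let

$$\Gamma(F,h)=\min_\mu\max_{t\in F}I_\mu(t),\qquad I_\mu(t)=\int_0^DK\Big(h,1+\ln\frac1{\mu(B(t,r))}\Big)dr.$$

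Here $\mu$ runs over the probability measures on $F$, and $I_\mu(t)$ is continuous in $\mu$.

The proof of the next lemma follows the ultrametric approach of Fernique and of Talagrand (1987), in the form given by Mendel and Naor (2013). They also choose $\mu$ by a fixed point argument, which they credit to Bednorz and Ball.

**5.1. LEMMA.** *There is a random 1-Lipschitz function $\xi$ on $F$ whose independent copies $\xi_j$ satisfy, with a universal constant $C$,*

$$\Gamma(F,h)\le C\,E\max_{t\in F}\sum_j\varepsilon_jh_j\xi_j(t)+CD\|h\|_2.$$

PROOF. Write $\varphi=K(h,\cdot)$ and assume $D>0$. By Kakutani's fixed point theorem, some $\mu$ is carried by the set on which $I_\mu$ is maximal. So $I_\mu(t)\ge\Gamma(F,h)$ at every atom $t$ of $\mu$.

Theorem 1.1 of Mendel and Naor (2013) gives a universal $C_0\ge1$, a probability measure $\nu$ with support $U\subset F$, and an ultrametric $d$ on $U$, such that

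$$\rho\le d\le C_0\rho,\qquad\nu(B(t,r))\le\mu(B(t,C_0r))^{1/2}\quad(t\in F,\ r\ge0).$$

Taking $r=0$ shows that the points of $U$ are atoms of $\mu$.

Let $r_k=2^{-k}C_0D$, and let $A_k(t)$ be the closed $d$-ball of radius $r_k$ about $t\in U$. These balls form nested partitions $\mathcal A_k$ of $U$, with $\mathcal A_0=\{U\}$. Put $p_k(t)=\nu(A_k(t))/\nu(A_{k-1}(t))$. For $r\ge C_0r_k$ we have $\mu(B(t,r))\ge\nu(A_k(t))^2$. By this and subadditivity, for every $t\in U$,

$$\Gamma(F,h)\le C\sum_{k\ge1}r_k\varphi\Big(1+\ln\frac1{\nu(A_k(t))}\Big)\le C\sum_{k\ge1}r_k\varphi\Big(1+\ln\frac1{p_k(t)}\Big).\tag{5.1}$$

Take independent signs $\eta(k,A)$, $A\in\mathcal A_k$, and set

$$\xi(t)=\frac1{4C_0}\sum_{k\ge1}r_k\,\eta(k,A_k(t)),\qquad t\in U.$$

Only the terms with $r_k<d(s,t)$ can differ at $s$ and $t$, so $\xi$ is 1-Lipschitz for $\rho$. Extend it to $F$ by McShane's formula $\xi(t)=\inf_s\{\xi(s)+\rho(s,t)\}$. On $U$,

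$$4C_0\sum_j\varepsilon_jh_j\xi_j(t)=\sum_{k\ge1}r_kY(k,A_k(t)),$$

where the $Y(k,A)$ are independent copies of $Y=\langle\varepsilon,h\rangle$.

Represent $Y(k,A)$ as $q(\gamma(k,A))$, with $q$ nonincreasing and the $\gamma(k,A)$ independent copies of a standard exponential variable $\gamma$. Descend the tree from $U$, choosing at step $k$ the subcell $A$ that minimizes $\gamma(k,A)/\nu(A)$. A subcell of relative mass $p$ is chosen with probability $p$. Given that it is chosen, its exponential variable has the law of $p\gamma$. The descent therefore ends at a point with law $\nu$, and

$$E\max_{t\in U}\sum_kr_kY(k,A_k(t))\ge\int\sum_kr_k\,Eq(p_k(t)\gamma)\,d\nu(t).\tag{5.2}$$

For $0<p\le1$, monotonicity of $q$ gives

$$Eq(p\gamma)\ge\Pr\{\gamma\le1\}\,q(p)^+-EY^-\ge\tfrac12q(p)^+-\|h\|_2 .$$

Also $\Pr\{Y>q(p)\}\le\Pr\{\gamma<p\}<p$. So (1.3) gives $q(p)\ge\varphi(l)/C_1$ whenever $l=C_1^{-1}\ln(1/p)\ge1$. Since $\varphi(1)=\|h\|_2$, we obtain in all cases

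$$\varphi(1+\ln1/p)\le C\big(Eq(p\gamma)+\|h\|_2\big).$$

(For $l<1$, use $Eq(p\gamma)\ge EY=0$.) Combining this with (5.1) and (5.2) proves the lemma. $\square$

**5.2. LEMMA.** *Let $T$ be compact, let $R=\sup_n\|h_n\|_2<\infty$, and suppose that (M) fails. Then there are $t_0\in T$, $c>0$, $n_i\uparrow\infty$, $\delta_i\to0$ and a random 1-Lipschitz function $\xi$ on $T$ with $\xi(t_0)=0$, such that*

$$\Pr\Big\{\sup_{t\in B(t_0,\delta_i)}\Big|\sum_j\varepsilon_jh_{n_ij}\xi_j(t)\Big|>c\Big\}\to1.\tag{5.3}$$

PROOF. Let

$$G(\delta)=\limsup_n\ \sup\{\Gamma(F,h_n):F\subset T\text{ finite},\ \operatorname{diam}F\le\delta\}.$$

We first show that $\inf_\delta G(\delta)>0$. For each $i\ge1$, split $T$ into $N_i$ sets of diameter at most $1/i$. Choose $\tau_n>0$ with $\tau_n\|h_n\|_1\le1/n$. In each of these sets take a finite $\tau_n$-net $F$ and a measure attaining $\Gamma(F,h_n)$. Let $\mu_n$ be the mixture of all these measures, with weights $2^{-i}/N_i$.

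Fix $i$. Each $t\in T$ is within $\tau_n$ of a point $t'$ of one of the nets $F$ of level $i$, and $B(t,r+\tau_n)\supset B(t',r)$. Hence

$$\int_0^\delta K\Big(h_n,1+\ln\frac1{\mu_n(B(t,r))}\Big)dr\le\frac1n+\Gamma(F,h_n)+2\delta R\,(1+\ln(2^iN_i))^{1/2}.$$

The limit in (M) is thus at most $G(1/i)$ for every $i$. Since (M) fails, $\inf G>0$.

We can therefore find $n_i\uparrow\infty$ and finite sets $F_i$, with diameters tending to zero, such that $\Gamma(F_i,h_{n_i})$ stays bounded away from zero. Let $\xi^i$ be given by Lemma 5.1, and let $O_i$ be the oscillation of $\sum_j\varepsilon_jh_{n_ij}\xi^i_j$ on $F_i$. This sum is centered, so $\liminf EO_i>0$. By the Efron–Stein inequality, $\operatorname{Var}O_i\le2R^2(\operatorname{diam}F_i)^2\to0$. Hence $\Pr\{O_i>6c\}\to1$ for some $c>0$.

It remains to glue the $\xi^i$ together. Passing to a subsequence, we may assume that for some $t_0\in T$,

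$$\delta_i:=\max_{t\in F_i}\rho(t,t_0)\to0,\qquad\delta_{i+1}\le\tfrac12\min\{\rho(t,t_0):t\in F_i,\ t\ne t_0\}.$$

Extend $\xi^i$ to $F_i\cup\{t_0\}$ and subtract its value at $t_0$. This does not change $O_i$. If $s\in F_i\setminus\{t_0\}$, $t\in F_k$ and $k>i$, then

$$|\xi^i(s)-\xi^k(t)|\le\tfrac32\rho(s,t_0)\le3\rho(s,t).$$

So the function equal to $\xi^i/3$ on each $F_i\cup\{t_0\}$ is 1-Lipschitz. Its McShane extension $\xi$ to $T$ satisfies (5.3). $\square$

**5.3. THEOREM.** *Let $(T,\rho)$ be a compact metric space, and let $h_n$ be profiles with $\sup_n\|h_n\|_2<\infty$. The following are equivalent.*

*(1) Condition (M) holds.*

*(2) The CLT holds for every array and every class indexed by $T$ that satisfy (F), (T) and (L).*

*(3) The CLT holds for every array and every class indexed by $T$ that satisfy (B) together with hypotheses (i) and (iii) of AGZ, Theorem 4.2.*

PROOF. Corollary 4.2 gives (1)⇒(2). The implication (2)⇒(3) follows from Proposition 2.1 and the fact that (B) implies (L).

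Suppose that (M) fails. Put $h'_{nj}=h_{n,3j}$ for $3j\le n$ and $h'_{nj}=0$ otherwise. With $R$ as above, $K(h_n,l)\le2R+3K(h_n',l)$, so (M) fails for $h_n'$ too. Apply Lemma 5.2 to $h_n'$.

Take $S=C(T)$, $b_n=1$, and let $f_t$ be evaluation at $t$. For $n=n_i$ let $X_{nj}$ have the law of

$$h'_{nj}\,\big((\xi_j\wedge\delta_i)\vee(-\delta_i)\big),$$

and let all other rows be zero. Then $\|X_{n_ij}\|_\infty\le R\delta_i$ and $EZ_{n_i}(f_t)^2\le R^2\delta_i^2$. So hypotheses (i) and (iii) of AGZ hold, with limit zero.

The function $X_{nj}$ is $h'_{nj}$-Lipschitz, and $h'_{nj}>h_{nl}$ forces $3j<l$. So (B) holds with $\sigma=L=1$. The truncation does not alter $\xi_j$ on $B(t_0,\delta_i)$. By (5.3), $\|Z_n\|_{\mathcal F}$ does not tend to zero in probability, and the CLT fails. $\square$

## 6. Stable limits with arbitrary normings.

Let $1\le p<2$. Let $b:[1,\infty)\to(0,\infty)$ be continuous, strictly increasing and regularly varying of index $1/p$. Every norming for a $p$-stable limit is asymptotic to such a function. We take $b_n=b(n)$ and $P_{nj}=P$. The bracketing condition of AGZ, §5, needed here only for $s\ge1$, is that for some $c\ge1$,

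$$P^*\Big\{\sup_{g\in B(f,r)}|f-g|>rb(s)\Big\}\le c/s\qquad(f\in\mathcal F,\ r>0,\ s\ge1).\tag{6.1}$$

Put

$$h_{nl}=\frac{b(n/l)}{b(n)},\qquad\Phi_n(x)=\sum_{1\le l\le x\wedge n}h_{nl},$$

and let $\theta=b(1/U)$, with $U$ uniform on $(0,1)$.

**6.1. THEOREM.** *For a compact metric space $(T,\rho)$ and $b$ as above, the following are equivalent.*

*(1) There are Borel probability measures $\mu_n$ on $T$ such that*

$$\lim_{\delta\to0}\limsup_n\sup_{t\in T}\int_0^\delta\Phi_n\Big(1+\ln\frac1{\mu_n(B(t,r))}\Big)dr=0.$$

*(2) The CLT holds for every $P$ and every class indexed by $T$ that satisfy (F), (T) and (L).*

*(3) The same holds with (6.1) in place of (L).*

*(4) The CLT holds for $f_t=\theta\xi(t)$ whenever $\xi$ is a uniformly bounded random 1-Lipschitz function on $T$, independent of $\theta$.*

PROOF. Fix $\kappa\in(1/2,1/p)$. Potter's bounds (Bingham, Goldie and Teugels (1987, Theorem 1.5.6)) give $h_{ni}\le C(l/i)^\kappa h_{nl}$ for $l\le i\le n$. Hence $\sum_{i\ge l}h_{ni}^2\le Clh_{nl}^2$. It follows that $\sup_n\|h_n\|_2<\infty$ and, using (1.1), that

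$$\Phi_n\le K(h_n,\cdot)\le C\Phi_n.$$

So (1) is (M), and Corollary 4.2 gives (1)⇒(2).

By regular variation, $b(3cs)\le\sigma b(s)$ for some $\sigma$ and all $s\ge1$. Taking $s=3cn/l$ in (6.1) then gives (B). Hence (2)⇒(3).

The class in (4) satisfies (6.1) with $c=1$. It satisfies (T) because $\max_{j\le n}\theta_j/b(n)$ is bounded in probability. It satisfies (F) because $\xi$ is bounded and

$$nE(1-\cos(s\theta/b(n)))\to c_p|s|^p$$

uniformly for $s$ in compact sets. Hence (3)⇒(4).

Suppose that (1) fails, and take $\xi$ from Lemma 5.2. By the Chernoff bound, the order statistics of $n$ independent uniform variables satisfy $\Pr\{U_{(l)}>16l/n\}\le e^{-2l}$. So, with probability at least 1/2, for all $l\le n$ the $l$th largest of the $\theta_j/b(n)$ is at least

$$b\big(1\vee(n/16l)\big)/b(n)\ge c'h_{nl},$$

where $c'>0$ depends only on $b$. Condition on the $\theta_j$. The contraction principle (Ledoux and Talagrand (1991, Theorem 4.4)) says that shrinking the coefficients of a Rademacher sum at most doubles the tail probabilities of its norm. By exchangeability of the $\xi_j$ and (5.3), there is $c''>0$ with

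$$\liminf_i\Pr\Big\{\sup_{t\in B(t_0,\delta_i)}|Z_{n_i}(f_t)-Z_{n_i}(f_{t_0})|>c''\Big\}\ge1/4 .$$

By the Arzelà–Ascoli theorem, $Z_n$ is not tight in $C(T)$. As $C(T)$ is closed and separable in $l^\infty(T)$, (4) fails. $\square$

For $1<p<2$, let $1/p+1/p'=1$. For the norming $n^{1/p}$, the classical hypothesis, which is the majorizing measure form of the condition of Marcus and Pisier, is that some $\mu$ satisfies

$$\lim_{\delta\to0}\sup_t\int_0^\delta\big(\ln1/\mu(B(t,r))\big)^{1/p'}dr=0.\tag{6.2}$$

The next result shows that (6.2) cannot serve for all normings.

**6.2. COROLLARY.** *Let $1<p<2$ and $b(s)=s^{1/p}\ell(s)$. The statements of Theorem 6.1 hold on every compact metric space satisfying (6.2) if and only if $\ell$ is almost increasing, that is,*

$$\sup_{1\le s\le t}\ell(s)/\ell(t)<\infty.$$

PROOF. We have $l^{1/p}h_{nl}=\ell(n/l)/\ell(n)$. If the supremum is finite, then $\Phi_n(x)\le Cx^{1/p'}$, and (6.2) implies (1).

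Suppose the supremum is infinite. Taking $n=\lceil t\rceil$ and $l=\lceil t/s\rceil$, we find $l_i\le n_i$ with $\lambda_i:=l_i^{1/p}h_{n_il_i}\to\infty$. Since $\lambda_i\le l_i^{1/p}$, we may assume $l_i\ge i$.

Let $T$ consist of a point $t_0$ and disjoint sets $F_i$ of cardinality $\lceil e^{l_i}\rceil$. Put $d(t_0)=0$, and $d(t)=d_i:=l_i^{-1/p'}/\lambda_i$ on $F_i$. The metric $\rho(s,t)=d(s)\vee d(t)$, $s\ne t$, makes $T$ compact.

Give $t_0$ mass 1/2 and spread mass $2^{-i-1}$ evenly over $F_i$. For $t\in F_i$, the integral in (6.2) is at most $\delta+C(\delta\wedge d_i)l_i^{1/p'}$. Since $d_il_i^{1/p'}\to0$, (6.2) holds.

On the other hand, any $\mu_{n_i}$ gives mass at most $e^{-l_i}$ to some $t\in F_i$. For this $t$ and $\delta\ge d_i$, the integral in (1) is at least $d_il_ih_{n_il_i}=1$. So (1) fails. $\square$

**6.3. REMARK.** Let $p>1$ and $\mathcal F\subset\mathcal L_1(P)$. Suppose that (6.1) and the CLT hold. Then the centered sums $Z_n'(f)=\sum_j(f(X_{nj})-Pf)/b(n)$ also converge to a Radon limit, provided their finite dimensional distributions converge.

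To see this, fix $1<s<p$. By (6.1) and Potter's bounds, $\|x_n(f)-x_n(g)\|_\infty$ is bounded in $L_s$, uniformly in $f$, $g$ and $n$. By Hoffmann-Jørgensen's inequality, so is $Z_n(f)-Z_n(g)$ for large $n$. For $f,g$ in a common cell of the partition in (2.1) and $n$ large, symmetrization and Hölder's inequality give

$$E|Z_n'(f)-Z_n'(g)|\le2E|Z_n(f)-Z_n(g)|\le C(\eta+\eta^{1-1/s}).$$

Given $a>0$, take $\eta$ so small that this bound is less than $a/4$. Lemma 2.3.7 of van der Vaart and Wellner (1996) then yields

$${\Pr}^*\{\|Z_n'\|_{\mathcal P}>a\}\le4\,{\Pr}^*\{\|Z_n\|_{\mathcal P}>a/4\},$$

which gives (2.1) for $Z_n'$.

## 7. Two examples: a class beyond bracketing, logarithmic normings.

(a) *A class beyond bracketing.* Let $1<p<2$, $b_n=n^{1/p}$ and $h_{nl}=l^{-1/p}$. Let $\theta,\zeta_1,\zeta_2,\dots$ be independent, with $\Pr\{\theta>s\}=s^{-p}$ for $s\ge1$, $\zeta_k\in\{0,1\}$ and $E\zeta_k=k^{-1/2}$. Define

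$$f_k=a_k\theta\zeta_k,\qquad a_k=1/\ln\ln(k+15),\qquad f_\infty=0.$$

**7.1. PROPOSITION.** *This class satisfies (F), (T) and the hypotheses of Corollary 4.2. It satisfies the hypotheses of AGZ, Theorem 4.2, for no choice of $\rho$, $\mu$, $\varphi$ and $\{h_l\}$. Moreover, the bracketing bound of Remark 3.4 is unbounded in $n$, whatever the partitions.*

PROOF. Condition (F) holds as in Theorem 6.1, and (T) holds because $a_k\to0$. Put $d_k=k^{-1/(4p)}$, $d_\infty=0$, and $\rho(f_k,f_i)=d_k\vee d_i$ for $k\ne i$. Let $\mu$ give mass 1/2 to $f_\infty$ and mass proportional to $k^{-2}$ to $f_k$. Then $\mu(B(f,r))\ge r^{8p}/C$ for $r\le1$. This gives (M) and total boundedness.

A ball of radius $r$ is either a singleton or $\{f_k:d_k\le r\}$. Let $\sigma^p=2e$. If $d_k\le r$, the number of $j$ with $f_k(X_{nj})>\sigma r(n/l)^{1/p}$ has mean at most $lk^{-1/4}/(2e)$. By (1.4), the probability that this number reaches $l$ for some such $k$ and some $l\ge8$ is at most

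$$\sum_{k\ge1}\sum_{l\ge8}(k^{-1/4}/2)^l<1/2.$$

Off this event, any two functions of the ball differ by more than $\sigma r(n/l)^{1/p}$ at no more than $2l-2$ observations, for every $l\ge8$. So (L) holds with constants $2\sigma$ and $L=16$.

Each of the two bracketing hypotheses implies the following. There is $C$ such that, for every large $l=2^k$ and all large $n$, the class has a partition into at most $e^l$ cells $A$ with

$$nP\{\Delta_A>Cn^{1/p}/l\}\le l.\tag{7.1}$$

If the bound of Remark 3.4 stays bounded, then $t_k(A)\le C2^{-k}$, and (7.1) follows from (3.6). Under the hypotheses of AGZ, (iia) gives $\mu(B(f,r))\ge e^{-l}$ for all $f$ when $r=C/\varphi(l)$. So at most $e^l$ balls of radius $2r$ cover the class. By (1.1) and (4.2), $rh_l\le C/l$, and (7.1) follows from (iib).

Now take any partition into at most $N=\lfloor e^l\rfloor$ cells. Some cell $A$ contains $3N$ functions $f_k$ with $N^2<k\le4N^2$. With probability at least $\frac12(1-e^{-1})>1/4$, the first of the corresponding $\zeta_k$ vanishes and another one does not. On that event $\Delta_A\ge a_{4N^2}\theta$. Hence the left side of (7.1) is at least

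$$\tfrac14\min\{n,(la_{4N^2}/C)^p\}.$$

Since $a_{4N^2}\sim1/\ln l$ and $p>1$, this contradicts (7.1) for large $l$ and $n>4l$. $\square$

(b) *Logarithmic normings.* Let $1<p<2$, $\alpha>0$, and let $b(s)$ be of order $s^{1/p}(\ln es)^{-\alpha}$. Suppose that for every $l\ge1$ the space $T$ is covered by $2^l$ balls of radius $e_l=Cl^{-1/p'}(\ln el)^{-\beta}$. We claim that the statements of Theorem 6.1 hold if $\beta>\max(1,\alpha)$.

Spread mass $2^{-l}$ evenly over the centers of the $l$th cover. Then $1+\ln1/\mu(B(t,r))<3l$ for $r\ge e_l$, so the integral in (1) is at most

$$C\sum_{l\le n}(\delta\wedge e_l)\,l^{-1/p}\Big(\frac{\ln en}{\ln(en/l)}\Big)^\alpha.$$

Since $\beta>1$, the sum of the terms with $l\le\sqrt n$ tends to zero with $\delta$, uniformly in $n$. The remaining terms add up to at most

$$C(\ln en)^{\alpha-\beta}\Big(1+\int_1^{\ln en}u^{-\alpha}du\Big),$$

which tends to zero. This proves the claim. For this norming, Theorem 5.2 of AGZ uses a function $\varphi(x)$ of order $x^{1/p'}(\ln x)^\alpha$, with which the same computation requires $\beta>1+\alpha$.
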